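# The Capacity of Error-Correcting Output Codes with Accurate Binary Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-correcting output codes (ECOC) replace a problem with $M$ categories by $N$ binary problems. We ask how small $N$ can be if the error rate is to approach that of the Bayes (MAP) classifier, when every binary classifier reports its posterior with Gaussian noise in the log-odds. The code word table may be random, and the decoder is arbitrary. Suppose that the largest posterior is at least $\alpha$. We prove that no table and no decoder succeeds at a rate $\ln M/N$ above $\ln\frac1{1-\alpha}$, even without noise. For every $\alpha\in(0,1)$, every smaller rate is achievable at sufficiently low noise if the binary training labels may be randomized. The low-noise capacity of ECOC is thus minus the logarithm of the worst-case Bayes error rate. Ordinary $0$–$1$ tables attain this capacity up to a factor that tends to one as $\alpha$ and the noise level $\sigma$ tend to zero, at any relative speed. At every noise level, the capacity is of order $\alpha/(1+\sigma^2)$ for $\alpha\le1/2$. The results also give the exact asymptotic number of linear measurements needed to find the heavy hitters of a probability vector.

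## 1 Introduction

ECOC assigns a code word to each of $M$ categories, trains one binary classifier per coordinate, and decodes the $N$ outputs (Dietterich & Bakiri, 1995). The method is modeled on channel coding, where the basic quantity is the capacity, the largest rate $\ln M/N$ at which decoding can be reliable. For ECOC, reliability means that the excess error rate over the MAP classifier vanishes.

Kumoi, Yagi, Kobayashi and Hirasawa (2026) developed this analogy for classifiers with Gaussian log-odds noise. They bounded the excess error rate of the product decoder in terms of Hamming distances and found its exact exponent for the $n$-vs-rest codes with $n\ge2$. Those codes have rate zero, with at least order $M^2$ columns, and the accompanying converse concerns one decoder. The smallest possible number of classifiers was not determined.

We determine it for accurate classifiers. Our contributions are the following. (i) We view the outputs as those of a multiple-access channel and reduce classification to list decoding (Section 3). (ii) We show that every rate below $\ln\frac1{1-\alpha}$ is achievable at low noise with randomized binary labels, where $\alpha$ is a lower bound on the largest posterior (Section 4). (iii) We prove the matching converse for all tables, decoders and noise laws (Section 5). (iv) We construct sparse $0$–$1$ tables that asymptotically attain the same limit for small $\alpha$, at a noise level that need not decrease with $\alpha$ (Section 6). (v) We deduce a sharp result on linear sketches (Section 7) and find the order of the capacity at every noise level (Section 8).

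**Related work.** Without noise, exact agreement with MAP requires an equidistant table for the sum decoder (James & Hastie, 1998) and a union of $n$-vs-rest codes for the product decoder (Kumoi, 2026). If one category has posterior above $1/2$, then $\lceil\log_2M\rceil$ classifiers suffice (Ramaswamy et al., 2014). Nueve et al. (2024) study embeddings under such conditions. Logarithmic length is also obtained by label hashing (Medini et al., 2019) and by low-coherence embeddings (Zhang & Scott, 2025). Kumoi et al. (2026) describe a positive-rate bound for random tables due to Kobayashi et al., and Papageorgiou et al. (2026) treat hyperplane classifiers for Gaussian class centers. These works do not identify the optimal rate for $\alpha\le1/2$.

The closest results are on sketching. The standard analysis of the Count-Min sketch lists the coordinates of mass at least $\alpha$ using about $e\alpha^{-1}\ln M$ rows (Cormode & Muthukrishnan, 2005). Lower bounds that are tight up to constant factors, for sparse recovery and heavy hitters, use geometrically decaying weights (Do Ba et al., 2010; Jowhari et al., 2011). Our converse uses that idea together with an entropy bound for self-similar measures (cf. Feng & Hu, 2009). The multiple-access view of sparse recovery appears in Jin et al. (2011). The decoder of Section 4 combines projection decoding (see Kowshik & Polyanskiy, 2021) with an extended-BIC penalty (Chen & Chen, 2008). Section 6 draws on rate splitting and partial decoding of interference (Han & Kobayashi, 1981; Rimoldi & Urbanke, 1996; Niesen et al., 2006). The new ingredients are the proof that the geometric posterior is exactly extremal and a layered binary table that meets the resulting bound.

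## 2 Problem Setting

### 2.1 Code word tables and decoders

Let $\theta=(\theta_1,\dots,\theta_M)$ be the posterior of the categories at an input, and let $\theta_{\max}=\max_i\theta_i$. A code word table is an $M\times N$ matrix $W=(w_{ij})$ with rows $w_i$. We do not require its rows or columns to be distinct.

**Definition 1 (Binary and soft tables).** A table is *binary* if its entries lie in $\{0,1\}$, and *soft* if they lie in $[0,1]$.

Real-valued tables go back to Crammer and Singer (2002). A soft column still defines an ordinary binary problem, in which a training example of category $i$ receives the label $1$ with probability $w_{ij}$. For either kind of table, the posterior of the label $1$ in problem $j$ is

$$f_j^*=\sum_i\theta_iw_{ij}.\tag{1}$$

A *scheme* consists of a random seed $\omega$, a table $W(\omega)$, and a decoder $\hat i(\omega,f)$ that acts on the classifier outputs $f=(f_1,\dots,f_N)$. The posterior is fixed before the seed is drawn, as is the case when a random table is applied to a given learning problem.

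### 2.2 Noise model

We use the noise model of Kumoi et al. (2026).

**Assumption 1.** The outputs are

$$f_j=\varphi_{\varepsilon_j}(f_j^*),\qquad \varphi_\varepsilon(u)=\frac{e^\varepsilon u}{1+(e^\varepsilon-1)u},$$

where the $\varepsilon_j$ are i.i.d. $\mathcal N(0,\sigma^2)$, independent of $\omega$, and $\sigma\ge0$.

Thus $\varepsilon_j$ is added to the log-odds. Differentiating and using $\varphi_\varepsilon(0)=0$ gives, for $u\in[0,1]$,

$$e^{-|\varepsilon|}\le\varphi_\varepsilon'(u)\le e^{|\varepsilon|},\qquad |\varphi_\varepsilon(u)-u|\le(e^{|\varepsilon|}-1)u.\tag{2}$$

Put $\nu=\mathbb Ee^{|\varepsilon|}-1$. Then $\nu\to0$ as $\sigma\to0$, and $\mathbb Ee^{-|\varepsilon|}\ge1/(1+\nu)\ge1-\nu$.

The abbreviation *w.h.p.* means with probability $1-o(1)$ as $N\to\infty$, uniformly in $\theta$, with all other parameters fixed. We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded in absolute value by $b$ and with total variance at most $v$, is at least $x$ with probability at most $\exp(-x^2/(2v+2bx/3))$.

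## 3 Equivalent Channel and the Excess Error Rate

### 3.1 Equivalent multiple-access channel

By (1), the vector $f^*=\sum_i\theta_iw_i$ is a superposition of code words. Each category acts as a user who transmits its own index with the unknown amplitude $\theta_i$. The receiver must identify the strongest user, and the other users interfere even when $\sigma=0$.

The following heuristic suggests the answer. Sort the posteriors in decreasing order and put $V_m=\sum_{i>m}\theta_i^2$. With Gaussian code words and successive cancellation, user $m$ supports the rate $\frac12\ln(V_{m-1}/V_m)$. For $\theta_m=\alpha(1-\alpha)^{m-1}$, this rate has the same value for every $m$, namely

$$C_0(\alpha)=\ln\frac1{1-\alpha}.$$

Section 4 proves that no posterior with $\theta_{\max}\ge\alpha$ is harder. Section 5 proves that no table does better on this one.

### 3.2 The goal: a capacity

The *excess error rate* of a scheme at $\theta$ is

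$$\Delta(\theta)=\theta_{\max}-\mathbb E\,\theta_{\hat i},$$

where the expectation is over the seed and the noise. Its average over the inputs is the excess risk under the $0$–$1$ loss. For $\alpha\in(0,1)$, let $\Theta(\alpha)=\{\theta:\theta_{\max}\ge\alpha\}$. These are the posteriors with Bayes error rate at most $1-\alpha$. No margin between the two largest posteriors is assumed.

**Definition 2 (Capacity).** A rate $R>0$ is *achievable* if there are schemes with $N$ columns and $M=\lceil e^{RN}\rceil$ categories such that $\sup_{\theta\in\Theta(\alpha)}\Delta(\theta)\to0$ as $N\to\infty$. The suprema of the rates achievable with binary and with soft tables are $C_{\rm bin}(\alpha,\sigma)\le C_{\rm soft}(\alpha,\sigma)$.

**Remark 1 (Why the table is random).** Let $\alpha<1/2$, fix a binary table of rate $R>0$, and choose $k$ with $kR>\ln(k+1)$. For large $N$ we have $\binom Mk>(k+1)^N$. Hence there are disjoint nonempty sets $A,B$ of equal size at most $k$ whose rows have the same sum. Put mass $\alpha$ on one element of $A$ and on one element of $B$, and spread the remaining mass uniformly over either $A$ or $B$. The two posteriors give the same outputs, so one of them has $\Delta\ge\frac12\min\{\alpha,(1-2\alpha)/k\}$. Deterministic binary tables therefore achieve no positive rate.

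### 3.3 Reduction to list decoding

Call $R$ *list-achievable* if, for $M=\lceil e^{RN}\rceil$, some random table admits a decoder with the following property. It outputs a list of at most $L$ categories, with $L$ independent of $N$, and w.h.p. the list contains every $i$ with $\theta_i\ge\alpha$.

**Proposition 1 (A bounded list suffices).** If $R$ is list-achievable, then every rate $R'<R$ is achievable with the same kind of table.

*Proof.* Append $n=\lceil\sqrt N\rceil$ columns of independent fair bits. Let $S_i$ be the average of $(2w_{ij}-1)f_j$ over these columns, and output the listed category with the largest $S_i$. Put $m_i=\mathbb ES_i$. If $\theta_i\ge\theta_k$, then with $U=\sum_{l\ne i,k}\theta_lw_{lj}$, (2) gives

$$m_i-m_k=\tfrac12\,\mathbb E[\varphi_\varepsilon(U+\theta_i)-\varphi_\varepsilon(U+\theta_k)]\ge\frac{\theta_i-\theta_k}{2(1+\nu)}.$$

When the list contains a MAP category, the loss $\theta_{\max}-\theta_{\hat i}$ is therefore at most $4(1+\nu)\max_{i\text{ listed}}|S_i-m_i|$. The list is independent of the new columns, and $\operatorname{Var}S_i\le1/n$. Hence, on $\Theta(\alpha)$,

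$$\Delta(\theta)\le o(1)+4(1+\nu)\sqrt{L/n}\to0.$$

The new columns change the rate by $o(1)$. Surplus categories are given posterior zero. ∎

## 4 Upper Bound: Sufficiency of $\ln M/C_0(\alpha)$ Classifiers

**Strategy.** The decoder fits the outputs by a few code words and pays a fixed penalty for each. A code word of negligible posterior cannot reduce the residual enough to cover its penalty. If a category of posterior at least $\alpha$ is missing from the fit, Lemma 1 supplies a group of missing categories whose inclusion more than covers theirs.

### 4.1 The geometric posterior is extremal

**Lemma 1.** Let $1-\alpha<r<1$, and let $n$ satisfy $\alpha(1-r^n)>1-r$. Let $t_1\ge t_2\ge\dots\ge0$ with $t_1\ge\alpha$ and $\sum_it_i\le1$, and put $V_m=\sum_{i>m}t_i^2$. Then $V_m<r^{2m}V_0$ for some $1\le m\le n$.

*Proof.* Suppose not. Then $V_n>0$, so $t_n>0$. Put $g_i=r^{i-1}\sqrt{(1-r^2)V_0}$. For $m\le n$,

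$$D_m:=\sum_{i\le m}(g_i^2-t_i^2)=V_m-r^{2m}V_0\in[0,V_m].$$

In particular $g_1\ge t_1\ge\alpha$. The inequality $g_i-t_i\le(g_i^2-t_i^2)/(2t_i)$ and summation by parts give

$$\sum_{i\le n}(g_i-t_i)\le\frac{D_n}{2t_n}-\sum_{m=1}^{n-1}D_m\Big(\frac1{2t_{m+1}}-\frac1{2t_m}\Big)\le\frac{V_n}{2t_n}\le\sum_{i>n}t_i.$$

Thus $\alpha(1-r^n)/(1-r)\le\sum_{i\le n}g_i\le1$, contrary to the choice of $n$. ∎

### 4.2 Achievability with soft tables

**Proposition 2.** For every $\alpha\in(0,1)$ and $0<R<C_0(\alpha)$, there is $\sigma_0>0$ such that $R$ is list-achievable with soft tables for all $\sigma\le\sigma_0$.

*Proof.* Choose $\rho$ and $r$ with $R<\rho<\ln(1/r)<C_0(\alpha)$, and take $n$ as in Lemma 1. Put

$$\delta=\ln\tfrac1r-\rho,\quad\gamma=\tfrac12\delta\alpha r^n,\quad\kappa=\tfrac18\delta\gamma,\quad\xi=\min\{\alpha,\kappa^2/16\},\quad L=\lfloor1/\xi\rfloor.$$

*Step 1: the scheme.* The seed consists of independent standard Gaussian vectors $G_1,\dots,G_M\in\mathbb R^N$. Let $X_{ij}$ be $G_{ij}$ clipped to $[-K,K]$, where $K$ is so large that $\mathbb E(X_{ij}-G_{ij})^2\le\kappa^2/16$. Set $w_{ij}=(1+X_{ij}/K)/2$. Choose $\sigma_0$ so that $4K^2\nu\le\kappa^2/16$ for $\sigma\le\sigma_0$.

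The decoder forms $y_j=K(2f_j-1)$ and outputs a set $S$ that minimizes

$$J(S)=\ln(d(S)+\gamma)+\rho|S|,\qquad d(S)=N^{-1/2}\operatorname{dist}\big(y,\operatorname{span}\{G_i:i\in S\}\big),$$

subject to $|S|\le L$.

*Step 2: removal of small terms.* Let $H=\{i:\theta_i\ge\xi\}$, so that $|H|\le L$, and let $\tilde y=\sum_{i\in H}\theta_iG_i$. Then

$$y_j-\tilde y_j=\sum_{i\notin H}\theta_iG_{ij}+\sum_i\theta_i(X_{ij}-G_{ij})+2K(f_j-f_j^*).$$

Each of the three terms has second moment at most $\kappa^2/16$. For the last one, use $(f_j-f_j^*)^2\le|f_j-f_j^*|$ and (2). The coordinates are i.i.d., with fourth moments bounded uniformly in $\theta$, so $\|y-\tilde y\|\le\kappa\sqrt N$ w.h.p. Define $\tilde d$ and $\tilde J$ with $\tilde y$ in place of $y$. Then w.h.p.

$$|J(S)-\tilde J(S)|\le\kappa/\gamma=\delta/8\quad\text{for all }S.\tag{3}$$

*Step 3: evaluation of the criterion.* For $A\subseteq H$, put

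$$v(A)=\Big(\sum_{i\in H\setminus A}\theta_i^2\Big)^{1/2},\qquad\Psi(A)=\ln(v(A)+\gamma)+\rho|A|.$$

The variable $N\tilde d(A)^2$ has the law of $v(A)^2\chi^2_{N-|A|}$, and there are at most $2^L$ sets $A$. Hence w.h.p.

$$|\tilde J(A)-\Psi(A)|\le\delta/16\quad\text{for all }A\subseteq H.\tag{4}$$

Let $B$ be disjoint from $H$, with $|B|=b\in[1,L]$, and suppose $v(A)>0$. Condition on $(G_i)_{i\in H}$. By rotational invariance, $\tilde d(A\cup B)^2/\tilde d(A)^2$ has the law $\mathrm{Beta}\big(\frac{N-|A|-b}2,\frac b2\big)$. Integrating its density shows that it is at most $e^{-2\rho b}$ with probability at most $N^{O(1)}e^{-\rho bN}$.

For each $b$ there are at most $2^LM^b$ pairs $(A,B)$, and $\rho>R$. Thus w.h.p. $\tilde d(A\cup B)\ge e^{-\rho|B|}\tilde d(A)$ for all pairs, the case $v(A)=0$ being trivial. It follows that

$$\tilde J(S)\ge\tilde J(S\cap H)\quad\text{for all }|S|\le L.\tag{5}$$

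*Step 4: the minimizer.* Assume (3)–(5), and let $S$ omit a category of posterior at least $\alpha$. Put $A=S\cap H$, so that $v(A)\ge\alpha$. Apply Lemma 1 to the posteriors in $H\setminus A$, padded with zeros. This gives $1\le m\le n$ and a set $A'\subseteq H$ with $|A'|\le|A|+m$ and $v(A')\le r^mv(A)$. Therefore

$$\Psi(A')-\Psi(A)\le\ln\Big(r^m+\frac\gamma\alpha\Big)+\rho m\le-m\delta+\frac\gamma{\alpha r^m}\le-\frac\delta2.$$

By (3)–(5), $J(S)\ge J(A')+\delta/8$. So $S$ is not a minimizer. ∎

**Remark 2.** The noise enters this proof only through $\|f-f^*\|$. The list decoder therefore also tolerates arbitrarily correlated errors of sufficiently small mean square.

## 5 Lower Bound: Necessity of $\ln M/C_0(\alpha)$ Classifiers

**Strategy.** We place the weights $\alpha(1-\alpha)^m$ on independent random categories. Removing the first category then leaves a scaled copy of the same random output vector. The information about that category is bounded by the entropy lost under the scaling, whatever the structure of the table.

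**Lemma 2 (Information in a self-similar sum).** Let $w_1,\dots,w_M\in\mathbb R^N$ be arbitrary, let $0<r<1$, and let $I_0,I_1,\dots$ be independent and uniform on $\{1,\dots,M\}$. Then $Z=\sum_{m\ge0}r^mw_{I_m}$ satisfies

$$I(I_0;Z)\le N\ln(1/r).$$

*Proof.* Let $G$ be an independent standard Gaussian vector and let $h$ denote differential entropy. Put $u(s)=h(Z+sG)-h(sG)$. The Gaussian maximum-entropy bound gives

$$0\le u(s)\le\frac N2\ln\Big(1+\frac{\mathbb E\|Z\|^2}{Ns^2}\Big).$$

We have $Z=w_{I_0}+rZ'$, where $Z'$ is a copy of $Z$ independent of $I_0$. Consequently

$$I(I_0;Z+sG)=h(Z+sG)-h(rZ'+sG)=u(s)-u(s/r).$$

Summing over $s=r,r^2,\dots,r^n$ gives, as $n\to\infty$,

$$\sum_{k=1}^nI(I_0;Z+r^kG)=u(r^n)-u(1)\le nN\ln(1/r)+O(1).$$

Hence $\liminf_kI(I_0;Z+r^kG)\le N\ln(1/r)$. The pairs $(I_0,Z+r^kG)$ converge in law to $(I_0,Z)$. Relative entropy, and thus mutual information, is lower semicontinuous under weak convergence (Posner, 1975), which proves the claim. ∎

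**Proposition 3 (Converse).** Let $k=\lceil\ln(2/\alpha^2)/C_0(\alpha)\rceil$. Every scheme satisfies

$$\sup_{\theta\in\Theta(\alpha)}\Delta(\theta)\ge\frac{\alpha^2}2\Big(1-\frac{NC_0(\alpha)+\ln2}{\ln M}-\frac{k^2}M\Big).\tag{6}$$

This holds for any noise whose law, given the seed, depends on $\theta$ only through $f^*$.

*Proof.* Take $r=1-\alpha$ and $\theta=\alpha\sum_{m\ge0}r^m\mathbf e_{I_m}$, where the $\mathbf e_i$ are the unit vectors and the $I_m$ are independent of the seed. Then $\theta\in\Theta(\alpha)$ and $f^*=\alpha Z$. Condition on the seed. Lemma 2, data processing and Fano's inequality give

$$P(\hat i=I_0)\le\frac{NC_0(\alpha)+\ln2}{\ln M}.$$

With probability at least $1-k^2/M$, the indices $I_0,\dots,I_{k-1}$ are distinct. In that case every $i\ne I_0$ has $\theta_i\le\alpha r+r^k\le\alpha-\alpha^2/2$, whereas $\theta_{I_0}\ge\alpha$. So the average of $\Delta(\theta)$ is at least the right-hand side of (6). ∎

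## 6 Tightness for Binary Tables

**Strategy.** Each code word is the bitwise OR of $\Lambda$ sparse random words, one from each of $\Lambda$ layers. The first layers are comparatively dense and carry little information, so their words can be detected even for categories of small posterior. Subtracting these words lowers the interference, which exposes further words. The densities are chosen so that the remaining interference is bounded using only $\sum_i\theta_i=1$. Sparsity keeps $f_j^*$ small, which by (2) also keeps the effect of the noise small.

### 6.1 The layered table

Fix $\eta\in(0,1/20)$ and an integer $\Lambda$ with $\sum_{\ell\le\Lambda}1/\ell\le2\eta\Lambda$. Put $a_\ell=1/(\ell(\ell+1))$ for $\ell<\Lambda$ and $a_\Lambda=1/\Lambda$. Then

$$\sum_{m=\ell}^\Lambda a_m=\frac1\ell,\qquad\sum_{\ell=1}^\Lambda\ell^2a_\ell=2\Lambda-\sum_{\ell=1}^\Lambda\frac1\ell.\tag{7}$$

Define

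$$K=1+\frac4\eta,\quad\mu=\frac{\Lambda K^2}{\eta^2},\quad q=\mu\alpha,\quad q_\ell=qa_\ell,\quad R_\ell=\frac{\alpha\ell^2a_\ell}{2\Lambda}.$$

We take $\alpha$ and $\sigma$ so small that $q<1$ and $\nu\le1$. By (7), $\sum_\ell q_\ell=q$ and $\sum_\ell R_\ell\ge(1-\eta)\alpha$. The rate of the table is

$$R=(1-11\eta)\alpha<(1-10\eta)\sum_\ell R_\ell.\tag{8}$$

Layer $\ell$ consists of $M_\ell=\lceil e^{(1-10\eta)R_\ell N}\rceil$ words $c_u\in\{0,1\}^N$ with independent $\mathrm{Bernoulli}(q_\ell)$ entries. We refer to a word by its index $u$. Each category $i$ is assigned a uniformly random word $u_\ell(i)$ of each layer, and all these choices are independent. The row $w_i$ is the bitwise OR of the $\Lambda$ words assigned to $i$.

### 6.2 The decoder

The decoder works in stages, indexed by a scale $\tau$. The first scale is $\tau=\Lambda$, and the scale after $\tau$ is

$$\tau'=(1-\eta)\sqrt{\alpha\tau}.$$

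Decoding stops as soon as the scale is below $\alpha$. Since $\tau'\le(1-\eta)\tau$ for $\tau\ge\alpha$, the number of stages is finite and independent of $N$.

At stage $\tau$, put $s=\sqrt{q\tau/\Lambda}$ and $t_\ell=\ell\tau'/\Lambda$. The first quantity will bound the standard deviation of the remaining interference. The second is the posterior above which words of layer $\ell$ are to be detected. Substitution gives

$$Kt_\ell\le\eta s,\qquad\frac{q_\ell t_\ell^2}{2s^2}=(1-\eta)^2R_\ell,\qquad q\le\sqrt{\mu\Lambda}\,s.\tag{9}$$

Choose $\xi>0$ so small that, for every stage and layer,

$$\xi\le t_1,\qquad\kappa:=3\sqrt\xi+(\Lambda+1)\xi\le\frac\eta4\min\Big\{q_\ell t_\ell,\frac s{2K}\Big\}.\tag{10}$$

Let $T$ denote clipping to $[-Ks,Ks]$, and write $\langle x\rangle=N^{-1}\sum_jx_j$.

The decoder keeps a set $\mathcal D$ of detected words, initially empty. At each stage it tries every *guess*, that is, every choice of $b$ and $(\beta_u)_{u\in\mathcal D}$ in the grid $\xi^2\mathbb Z\cap[0,1]$. For each guess it forms the clipped residual

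$$g_j=T\Big(f_j-b-\sum_{u\in\mathcal D}\beta_uc_{uj}\Big).$$

A word $u$ of layer $\ell$ is added to $\mathcal D$ at the end of the stage if some guess satisfies

$$\langle g^2\rangle\le(1+\eta)s^2\quad\text{and}\quad\langle(c_u-q_\ell)g\rangle\ge(1-\eta)q_\ell t_\ell.\tag{11}$$

After the last stage, the decoder lists the categories all of whose words lie in $\mathcal D$.

### 6.3 Analysis

Call a category *heavy* if $\theta_i\ge\xi$, and call a word heavy if it is assigned to a heavy category.

**Lemma 3 (No false detection).** W.h.p., all detected words and all listed categories are heavy.

**Lemma 4 (Progress).** Let $\mathsf P(\tau)$ be the statement that $u_\ell(i)\in\mathcal D$ whenever $\theta_i>\ell\tau/\Lambda$. There is $c_\eta>0$, depending only on $\eta$, such that the following holds w.h.p. when $\alpha,\sigma\le c_\eta$. For every stage $\tau$, if $\mathsf P(\tau)$ holds before the stage, then $\mathsf P(\tau')$ holds after it.

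The lemmas are proved in Appendices A and B.

**Proposition 4.** If $\alpha,\sigma\le c_\eta$, the rate $(1-11\eta)\alpha$ is list-achievable with binary tables.

*Proof.* The statement $\mathsf P(\Lambda)$ is vacuous. By Lemma 4, w.h.p. $\mathsf P(\tau)$ holds at termination with $\tau<\alpha$, so every $i$ with $\theta_i\ge\alpha$ is listed. By Lemma 3, the list has at most $1/\xi$ elements w.h.p. If it is longer, we truncate it. ∎

## 7 Main Theorem and Consequences

**Theorem 1 (Capacity of ECOC).** Under Assumption 1:

1. **Necessity.** For all $\alpha\in(0,1)$ and $\sigma\ge0$,
$$C_{\rm bin}(\alpha,\sigma)\le C_{\rm soft}(\alpha,\sigma)\le\ln\frac1{1-\alpha}.$$
2. **Sufficiency.** For all $\alpha\in(0,1)$,
$$C_{\rm soft}(\alpha,0)=\lim_{\sigma\to0}C_{\rm soft}(\alpha,\sigma)=\ln\frac1{1-\alpha}.$$
3. **Tightness for binary tables.**
$$\lim_{(\alpha,\sigma)\to(0,0)}\frac{C_{\rm bin}(\alpha,\sigma)}{\ln\frac1{1-\alpha}}=1.$$

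*Proof.* For $R>C_0(\alpha)$, the right-hand side of (6) has a positive limit, which gives part 1. Part 2 follows from part 1 and Propositions 1 and 2. Part 3 follows from part 1 and Propositions 1 and 4, since $\eta$ is arbitrary and $C_0(\alpha)/\alpha\to1$. ∎

Thus $N$ accurate classifiers can serve $P^{-N}$ categories, to first order in the exponent, where $P=1-\alpha$ bounds the Bayes error rate at each input.

### 7.1 Linear sketches

**Corollary 1 (Heavy hitters).** Fix $\alpha\in(0,1)$ and let $M\to\infty$. A probability vector $\theta\in\mathbb R^M$ is observed through $N$ exact, non-adaptive, random linear measurements. The task is to output, with probability $1-o(1)$ uniformly in $\theta$, a set containing every $i$ with $\theta_i\ge\alpha$ and no $i$ with $\theta_i\le\alpha/2$. Then

$$N=(1+o(1))\frac{\ln M}{\ln\frac1{1-\alpha}}$$

measurements are necessary and sufficient. For every $\eta>0$ and all sufficiently small $\alpha$, the task can be solved with $(1+\eta)\alpha^{-1}\ln M$ measurements having coefficients in $\{0,1\}$.

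*Proof.* Lemma 2 allows arbitrary real coefficients. For the posterior in Proposition 3, a correct output has at most $2/\alpha$ elements and contains $I_0$. Fano's inequality for lists gives $(1-o(1))\ln M\le NC_0(\alpha)$.

For sufficiency, use Proposition 2 or 4 with $\sigma=0$, and append the columns of Proposition 1. In this case $\mathbb E[2S_i]=\theta_i$, so it remains to delete the listed categories with $2S_i<3\alpha/4$. ∎

The lower bound makes no assumption on the precision of the coefficients. For small $\alpha$, the constant $e$ of the Count-Min analysis can thus be replaced by $1$, and by nothing smaller.

### 7.2 Binary tables near $\alpha=1/2$

Let $\sigma=0$. For $\alpha>1/2$, rounding the outputs returns the code word of the MAP category, and there are $2^N$ binary words. Hence $C_{\rm bin}(\alpha,0)=\ln2$.

For $\alpha=1/2$, take $\theta=(\mathbf e_I+\mathbf e_J)/2$ with $I,J$ independent and uniform. A scheme with vanishing excess error rate recovers one of the two indices from $w_I+w_J$ with probability $1-o(1)$. Subtracting that row and decoding again recovers the other. Since $w_I+w_J$ takes at most $3^N$ values, $C_{\rm bin}(1/2,0)\le\frac12\ln3<C_0(1/2)$. So part 2 of Theorem 1 cannot hold for binary tables at every $\alpha$.

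## 8 Arbitrary Noise Level and the Column Density

**Theorem 2.** There is an absolute constant $c>0$ such that, for all $\alpha\le1/2$ and $\sigma\ge0$,

$$\frac{c\,\alpha}{1+\sigma^2}\le C_{\rm bin}(\alpha,\sigma)\le C_{\rm soft}(\alpha,\sigma)\le\frac{6\alpha}{1+\sigma^2}.$$

If $\sigma>0$ and all column means are confined to $[p_0,1-p_0]$, no rate above $8\alpha^2/(p_0\sigma^2)$ is achievable.

*Proof. Upper bounds.* Let $\sigma>0$, let $I$ be uniform, and put $\theta_i=\alpha\mathbf 1\{i=I\}+(1-\alpha)/M$. Every decision other than $I$ costs $\alpha$.

Consider a column of mean $p$. A column of mean $0$ or $1$ carries no information, so after complementing we may assume $0<p\le1/2$. With $x=w_{Ij}$ and $\beta=\alpha/(1-\alpha)\le2\alpha$,

$$0\le\operatorname{logit}f_j^*-\operatorname{logit}((1-\alpha)p)\le\ln\Big(1+\frac{\beta x}p\Big)+\ln\Big(1+\frac{\beta x}{1-p}\Big)\le2\ln\Big(1+\frac{\beta x}p\Big).$$

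Since $\ln^2(1+z)\le\min\{z,z^2\}$ and $\mathbb Ex^2\le\mathbb Ex=p$, the variance of $\operatorname{logit}f_j^*$ is at most $4\beta\min\{1,\beta/p\}$. By the capacity formula of the Gaussian channel, the column contributes at most $(2\beta/\sigma^2)\min\{1,\beta/p\}$ to the information about $I$. Fano's inequality gives the last claim and the bound $C_{\rm soft}\le4\alpha/\sigma^2$. Together with $C_0(\alpha)\le2\alpha$, this yields $(1+\sigma^2)C_{\rm soft}\le6\alpha$.

*Lower bound.* Take independent $\mathrm{Bernoulli}(q)$ entries with $q=\alpha/4$. Put $g_j=\mathbf 1\{f_j>\alpha/2\}$, $Z_i=\langle(w_i-q)g\rangle$ and $m_i=\mathbb EZ_i$. Bessel's inequality gives $\sum_im_i^2\le q$. Let $\pi_\sigma=P(-\ln2<\varepsilon\le0)$ and $x=q\pi_\sigma/9$.

Suppose $\theta_i\ge\alpha$. Changing $w_{ij}$ from $0$ to $1$ never decreases $g_j$. By (2), it increases $g_j$ when $-\ln2<\varepsilon_j\le0$ and $\sum_{k\ne i}\theta_kw_{kj}\le\alpha/2$. The latter event has probability at least $1/2$ by Markov's inequality. Hence $m_i\ge q(1-q)\pi_\sigma/2\ge3x$.

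By Bernstein's inequality, $|Z_i-m_i|<x$ for all $i$, except with probability $2Me^{-Nx^2/(3q)}$. In that case the list $\{i:Z_i\ge2x\}$ contains every $i$ with $\theta_i\ge\alpha$ and has at most $q/x^2$ elements. So every rate below $x^2/(3q)=\alpha\pi_\sigma^2/972$ is list-achievable. Finally, $(1+\sigma^2)\pi_\sigma^2$ is bounded away from zero, and Proposition 1 applies. ∎

## 9 Discussion: Scope of the Results

*(i) Exact values.* Theorem 1 is exact at low noise, for soft tables at every $\alpha$ and for binary tables as $\alpha\to0$. At a general fixed $\sigma$, and for binary tables at a general fixed $\alpha\le1/2$, we obtain the capacity only up to a constant factor.

*(ii) Margin conditions.* Kumoi et al. (2026) assume a margin $\lambda$ between the two largest posteriors. Such posteriors lie in $\Theta(\lambda)$, so our achievability results apply to them. The posterior used in Proposition 3 has margin about $\alpha^2$, and the exact capacity under a margin condition is not determined here.

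*(iii) Finite length.* The converse (6) holds at every length. The achievability results are asymptotic, and the decoders of Sections 4 and 6 use exhaustive searches that are not meant for practical use.

**Implications.** At a fixed positive noise level, balanced columns, which maximize the average Hamming distance, support only rates of order $\alpha^2$. Sparse columns support rates of order $\alpha$. The tables of Section 6 approach the capacity with an expected relative distance of only $O(\alpha)$, for each fixed $\eta$. When the categories are many and the posterior is spread out, maximizing the distance can therefore increase the required number of classifiers by an unbounded factor.

## 10 Conclusion

With accurate binary classifiers, the length of an output code is limited by interference among the categories. If the largest posterior is at least $\alpha$, the resulting capacity is $\ln\frac1{1-\alpha}$, and the geometric posterior is a worst case. Soft tables attain this value for every $\alpha$, and layered sparse binary tables attain it as $\alpha\to0$. Remaining questions include the exact capacity at intermediate noise levels, the exact binary capacity at fixed $\alpha\le1/2$, and practical decoders for the layered tables.

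## Appendix A: Proof of Lemma 3 (no false detection)

Let $H$ be the set of heavy categories, so that $|H|\le1/\xi$.

*Step 1: a good assignment.* W.h.p. the assignment $(u_\ell(i))$ has the following properties.

(a) No two heavy categories share a word.

(b) No category outside $H$ has only heavy words.

(c) The sum of $\theta_i\theta_k$ over the ordered pairs $i\ne k$ that share a word is at most $\xi$.

By the union bound and Markov's inequality, the three failure probabilities are at most

$$\xi^{-2}\sum_\ell M_\ell^{-1},\qquad M\xi^{-\Lambda}\prod_\ell M_\ell^{-1},\qquad\xi^{-1}\sum_\ell M_\ell^{-1}.$$

All tend to zero, the second by (8). We fix such an assignment here and in Appendix B. The columns, together with their noise variables, are then i.i.d.

*Step 2: removal of the other categories.* Let $p=1-\prod_\ell(1-q_\ell)\le q$ be the mean of a table entry. Define

$$F_j=\sum_{i\in H}\theta_iw_{ij}+p\sum_{i\notin H}\theta_i,\qquad\tilde f_j=\varphi_{\varepsilon_j}(F_j).$$

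Rows that share no word are independent, so (c) gives $\mathbb E(f_j^*-F_j)^2\le\sum_{i\notin H}\theta_i^2+\xi\le2\xi$. By (2) and $\nu\le1$, we have $\mathbb E|f_j-\tilde f_j|\le2\sqrt{2\xi}$. Chebyshev's inequality gives, w.h.p.,

$$\langle|f-\tilde f|\rangle\le3\sqrt\xi.\tag{12}$$

We also record a consequence of (10). If $g$ and $\tilde g$ take values in $[-Ks,Ks]$ and $\langle|g-\tilde g|\rangle\le\kappa$, then for every word $u$ of layer $\ell$,

$$|\langle g^2\rangle-\langle\tilde g^2\rangle|\le\tfrac\eta4s^2,\qquad|\langle(c_u-q_\ell)(g-\tilde g)\rangle|\le\tfrac\eta4q_\ell t_\ell.\tag{13}$$

*Step 3: the union bound.* Fix a stage and a guess supported on the heavy words. Let $\tilde g$ be its clipped residual with $\tilde f$ in place of $f$. Let $u$ be a word of layer $\ell$ that is not heavy. If (11) and (12) hold, then (13) gives

$$\langle\tilde g^2\rangle\le(1+2\eta)s^2\quad\text{and}\quad\langle(c_u-q_\ell)\tilde g\rangle\ge(1-2\eta)q_\ell t_\ell.\tag{14}$$

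The vector $\tilde g$ depends only on the heavy words and the noise, so $c_u$ is independent of it. Condition on a value of $\tilde g$ satisfying the first inequality. The summands $(c_{uj}-q_\ell)\tilde g_j$ are bounded by $Ks$ and have total variance at most $Nq_\ell(1+2\eta)s^2$. By Bernstein's inequality and (9), the probability of (14) is at most

$$\exp\Big(-N\,\frac{(1-2\eta)^2}{1+3\eta}\cdot\frac{q_\ell t_\ell^2}{2s^2}\Big)\le e^{-(1-9\eta)R_\ell N}.$$

This is $o(1/M_\ell)$. The numbers of stages, layers and guesses supported on the heavy words are bounded independently of $N$ and $\theta$. Hence w.h.p. no such guess detects a word that is not heavy. By induction over the stages, $\mathcal D$ contains only heavy words. By (b), all listed categories are heavy. ∎

## Appendix B: Proof of Lemma 4 (progress)

Fix a stage $\tau$. Split $H\times\{1,\dots,\Lambda\}$ into

$$\mathcal A=\{(i,\ell):\theta_i>\ell\tau/\Lambda\}$$

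and its complement $\mathcal B$. These sets do not depend on the course of the decoder. We consider one column, drop its index, and write $X_{i\ell}$ for the entry of the word $u_\ell(i)$. By (a), the $X_{i\ell}$ with $i\in H$ are independent.

*Step 1: the ideal residual.* Put

$$b^*=p\sum_{i\notin H}\theta_i+\sum_{(i,\ell)\in\mathcal B}\theta_iq_\ell\in[0,1],\qquad Y=\tilde f-b^*-\sum_{(i,\ell)\in\mathcal A}\theta_iX_{i\ell}.$$

Then $Y=U+D$, where

$$U=\sum_{(i,\ell)\in\mathcal B}\theta_i(X_{i\ell}-q_\ell),\qquad D=(\tilde f-F)-\sum_{i\in H}\theta_i\Big(\sum_\ell X_{i\ell}-\max_\ell X_{i\ell}\Big).$$

By (7),

$$\mathbb EU^2\le q\sum_{i\in H}\theta_i^2\sum_{\ell\ge\Lambda\theta_i/\tau}a_\ell\le\frac{q\tau}\Lambda\sum_{i\in H}\theta_i\le s^2.$$

By (2), $\mathbb E|\tilde f-F|\le\nu\,\mathbb EF\le\nu q$. Moreover, $\sum_\ell X_{i\ell}-\max_\ell X_{i\ell}\le\sum_{\ell<m}X_{i\ell}X_{im}$, whose mean is at most $q^2$. By (9),

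$$\mathbb E|D|\le q(\nu+q)\le\zeta s,\qquad\zeta:=\sqrt{\mu\Lambda}\,(\nu+q).$$

Since $T^2$ is $2Ks$-Lipschitz, it follows that

$$\mathbb E\,T(Y)^2\le(1+2K\zeta)s^2,\qquad\mathbb E|Y|\le(1+\zeta)s.\tag{15}$$

*Step 2: the signal.* Let $(i,\ell)\in\mathcal B$ with $\theta_i>t_\ell$. Let $Y^0$ and $Y^1$ be the values of $Y$ when $X_{i\ell}$ is set to $0$ and to $1$. Then $Y^1\ge Y^0$, and

$$\mathbb E[(X_{i\ell}-q_\ell)T(Y)]=q_\ell(1-q_\ell)\,\mathbb E[T(Y^1)-T(Y^0)].$$

Suppose that $X_{im}=0$ for all $m\ne\ell$ and that $|Y^0|\le(K-1)s$. By (2), $Y^1-Y^0\ge e^{-|\varepsilon|}t_\ell$. Since $t_\ell\le s$, we also have $T(Y^1)-T(Y^0)\ge e^{-|\varepsilon|}t_\ell$.

The first supposition fails with probability at most $q$. The variable $Y^0$ is independent of $X_{i\ell}$ and equals $Y$ when $X_{i\ell}=0$. So by (15) and Markov's inequality, the second fails with probability at most $(1+\zeta)/((1-q)(K-1))$. Hence

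$$\mathbb E[(X_{i\ell}-q_\ell)T(Y)]\ge(1-q)\Big(1-\nu-q-\frac{1+\zeta}{(1-q)(K-1)}\Big)q_\ell t_\ell.\tag{16}$$

*Step 3: the choice of $c_\eta$.* The constants $K$, $\Lambda$ and $\mu$ depend only on $\eta$. Therefore $q$, $\nu$ and $\zeta$ tend to zero as $(\alpha,\sigma)\to(0,0)$, while $1/(K-1)=\eta/4$. Choose $c_\eta$ so that, for $\alpha,\sigma\le c_\eta$, the following hold:

- $q<1$ and $\nu\le1$;
- the first bound in (15) is at most $(1+\eta/2)s^2$;
- the bound in (16) is at least $(1-\eta/2)q_\ell t_\ell$.

This choice does not depend on $\tau$, $\xi$ or $\theta$.

*Step 4: the actual residual.* Put $\tilde g_j=T(Y_j)$. The columns are i.i.d., the variables involved are bounded, and the number of stages and pairs $(i,\ell)$ is bounded. By Chebyshev's inequality, w.h.p.

$$\langle\tilde g^2\rangle\le(1+\tfrac34\eta)s^2,\qquad\langle(c_{u_\ell(i)}-q_\ell)\tilde g\rangle\ge(1-\tfrac34\eta)q_\ell t_\ell\tag{17}$$

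for all stages and all $(i,\ell)\in\mathcal B$ with $\theta_i>t_\ell$.

Assume (12), (17) and $\mathsf P(\tau)$. The words $u_\ell(i)$ with $(i,\ell)\in\mathcal A$ lie in $\mathcal D$. So the decoder tries the guess that takes $b^*$ and the coefficients $\theta_i$ of these words, rounded down to the grid, and sets all other coefficients to zero. Rounding changes each coordinate of the residual by at most $(\Lambda/\xi+1)\xi^2\le(\Lambda+1)\xi$. By (12), the resulting $g$ satisfies $\langle|g-\tilde g|\rangle\le\kappa$.

Now (13) and (17) give (11) for every word $u_\ell(i)$ with $(i,\ell)\in\mathcal B$ and $\theta_i>t_\ell$. Every category with $\theta_i>t_\ell$ is heavy, by (10). Since $t_\ell=\ell\tau'/\Lambda$, the statement $\mathsf P(\tau')$ holds after the stage. ∎
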